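# Multi-page Menu Design under General Browsing: Guarantees and Their Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the multi-page cascade model of Dhingra, Verma, Reiffers-Masson and Kavitha with known parameters. A customer leaves the top-to-bottom order with probability at most ε per step, and optimal menus are known only for ε below an instance-dependent threshold. We treat every ε. When all items must be shown and the pages share a quitting probability γ > 0, an index rule earns a fraction 1/(1+2λ) of the optimum, where λ = ε(1−γ)/γ. For each fixed ε > 0, with γ part of the input, even the fraction 2^(−n^(1/5)) is NP-hard to guarantee for n items. Under the Small-Set Expansion Hypothesis, so is any better power of 1+λ. When slots and pages may be left blank, a randomized polynomial-time algorithm earns a fraction 1/2−δ, for any fixed δ > 0, arbitrary browsing matrices and positive page-dependent quitting probabilities. Guaranteeing 1/2+δ is NP-hard.**

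***Keywords*—recommender system, cascade model, Markov browsing, index policy, approximation algorithm, hardness of approximation**

## I. Introduction

The owner of a recommendation list earns from what the customer buys, and the customer can buy only what he reaches. In a cascade model the first purchase ends the session, so each item takes customers away from the items seen after it. If the list is read in order, sorting by an index accounts for this externality exactly. If the customer skips slots and returns to earlier ones, there is no single order in which items are seen, and the exchange argument behind the index fails. We ask what can still be guaranteed.

**Our model:** We use the model of Dhingra et al. [1]. Each page shows one class of items. The customer moves within a page according to a Markov chain and visits the pages in order. We consider *full* menus, which show every item, as in [1]. We also consider *partial* menus, which may withhold items.

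**Organization and Main Results:** Section II describes the model. Section III concerns full menus. For a common quitting probability, theorem 1 gives an index rule with an explicit guarantee at every ε. Theorem 2 shows that it is NP-hard to guarantee any constant fraction uniformly in the quitting probability. Under the Small-Set Expansion Hypothesis, it also shows that the exponent of λ in theorem 1 is NP-hard to improve. Section IV concerns partial menus. There a randomized algorithm attains 1/2−δ for all browsing matrices (theorem 4), and 1/2+δ is NP-hard (theorem 5). Section V concludes, and the proofs are in the Appendix.

**Related Work:** The index for one list read in order is due to Kempe and Mahdian [2] and Aggarwal et al. [3]. The closest work is [1]. Its Theorem 2 extends the index to several pages with a common quitting probability. Its Theorem 1 uses continuity to transfer optimality to sufficiently small ε. That threshold is not quantified, and larger ε is examined only numerically.

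For one list read in order with random patience, Chen et al. [4] obtain the ratio 1/e under an increasing hazard rate. Brubach et al. [5] obtain 1/2 for any patience law. Theorem 4 retains this constant, up to δ, with jumps, revisits and several pages. El Housni and Udwani [6] give logarithmic guarantees for general browsing in a different model, where the customer chooses after browsing and items may be repeated.

In the Markov chain choice model, each product is tied to its own state and is bought at the first visit if offered. Désir et al. [7] give the ratio 1/2−δ and APX-hardness under a cardinality constraint. Udwani [8] gives 1/4 under a matroid constraint. A sharp factor 1/2 for independently sampled product sets appears in [9]. These results do not cover menus, where items must be matched to slots (two matroid constraints) and a rejected item may be seen again.

We borrow several ideas. Subtracting a continuation value from a price is the externality adjustment of [7]. Turning shares of an objective into a factor 1/2 through no-regret play follows Vetta [10], Blum et al. [11] and Roughgarden [12]. Our contribution there is a sharing rule that handles revisits and competition for a slot. The assignment of classes to pages combines the truncation idea of [2] with the algorithm of [13]. Theorem 5 combines Label Cover, the collision estimate behind the leftover hash lemma [14], and the familiar tight example for the prophet inequality.

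## II. Menus with General Browsing

There are C classes and C pages. Class c has $I_c$ items, and $\bar I=\sum_c I_c$. Item i has attraction probability $\beta_i\in[0,1]$ and price $w_i\ge0$. We write $\bar q=1-q$ for a probability q. All data are rational and encoded in binary.

**General Browsing:** If page p shows class c, it has $I_c$ slots and a given browsing matrix $M^{c,p}=[m_{k,l}]$. The diagonal and the last row of this matrix are zero, and the other rows sum to one. The customer starts at slot 1 of page 1. On each visit to item i he buys it with probability $\beta_i$, independently of the past, and the session ends. If he does not buy, then:

- At a slot k other than the last, he quits with probability $\gamma_p\in(0,1]$ and moves to slot l with probability $\bar\gamma_p m_{k,l}$.
- At the last slot, he quits with probability $\gamma_0\in[0,1]$ and otherwise starts the next page, if there is one.

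An instance has *deviation at most ε* if $m_{k,k+1}\ge1-\epsilon$ for every non-final slot. The case ε = 0 is the Look Only Ahead (LoA) browsing of [1].

**Full and Partial Menus:** A *full menu* assigns classes to pages, and items to slots, bijectively. In a *partial menu* both assignments are matchings. A blank slot is browsed as usual but sells nothing. A customer entering a blank page is at its end immediately.

Let $f(\Pi)$ be the expected revenue of menu Π, and let $f^*_{\rm full}\le f^*_{\rm part}$ be the two optimal values. Finding $f^*_{\rm full}$ is problem (2) of [1].

The value $f(\Pi)$ is computed by solving a linear system, and our hardness results are gap reductions. They therefore exclude polynomial-time algorithms unless P = NP, and randomized ones unless NP = RP.

## III. Full Menus

Suppose that $\gamma_p=\gamma$ for all $p\ge1$ and that the deviation is at most ε. Put

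$$\tilde\gamma=\gamma+\epsilon\bar\gamma,\qquad \lambda=\epsilon\bar\gamma/\gamma .$$

Let $\tilde\Pi$ be the index menu for the LoA system with quitting probability $\tilde\gamma$. Explicitly, sort each class in decreasing order of

$$\frac{\beta_iw_i}{1-(1-\tilde\gamma)\bar\beta_i}.$$

Let $A_c$ be the LoA revenue of the resulting page. Then sort the classes in decreasing order of

$$\frac{A_c}{1-\bar\gamma_0(1-\tilde\gamma)^{I_c-1}\prod_{i\in c}\bar\beta_i},$$

with 0/0 read as 0. By [1, Theorem 2], this is an optimal full menu for that LoA system.

**Theorem 1. [Index rule]** Assume $\gamma_p=\gamma>0$ for all $p\ge1$. For every $\epsilon\in[0,1]$ and all browsing matrices of deviation at most ε,

$$f(\tilde\Pi)\ \ge\ \frac{f^*_{\rm full}}{1+2\lambda}.$$

For a single page, $1+2\lambda$ can be replaced by $1+\lambda$. ♢

*Proof:* Appendix (VI-A). ■

**Remark:** The constant 2 cannot be reduced for this rule. Take ε = 1 and $\gamma_0=0$. Give each class two items with $\beta w=1$ and one with $(\beta,w)=(1,0)$, and let slot 1 lead to slot 3. The index menu earns 1. Putting the worthless item in the middle of each page earns an amount tending to $1+2\lambda$ as $\beta\to0$ and then $C\to\infty$.

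The rule ignores where the customer jumps. The next theorem limits what an efficient algorithm can gain from that information.

For a nonempty vertex set S of a regular graph, let Φ(S) be the probability that one random step from a uniform vertex of S leaves S. We use the Small-Set Expansion Hypothesis [15] in the following form, with sets of at most a given size (see [16]).

**Hypothesis (SSEH).** For every η > 0 there is $\mu\in(0,1)$ for which it is NP-hard to distinguish the following cases, given a regular graph on m vertices:

- some nonempty set of at most μm vertices has $\Phi\le\eta$;
- every such set has $\Phi\ge1-\eta$.

**Theorem 2. [Limits for full menus]** Fix a rational $\epsilon\in(0,1]$. Consider single-page instances with n items and deviation at most ε, where γ > 0 is part of the input.

(i) It is NP-hard to find a full menu with revenue at least $2^{-n^{1/5}}f^*_{\rm full}$.

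(ii) Under SSEH, for all constants $c,\delta>0$, it is NP-hard to find a full menu with revenue at least $c(1+\lambda)^{-1+\delta}f^*_{\rm full}$. ♢

*Proof:* Appendix (VI-B). ■

Thus the problem is solved by sorting at ε = 0, but is inapproximable at each fixed ε > 0.

## IV. Partial Menus

The instances of theorem 2 force the designer to display items that end the session without revenue. We now allow him to withhold items.

**One Page:** Take n items, n slots, and a nonnegative transition matrix Q with row sums below one. In our application $Q=\bar\gamma_pM^{c,p}$. Each item-slot pair $e=(i,k)$ may have its own attraction probability $\beta_e$ and its own price $w_e$, possibly negative. A *layout* σ is a matching of items to slots. Let $R(\sigma)$ be its revenue from slot 1, and let $R^*=\max_\sigma R(\sigma)\ge0$.

For any set S of pairs, let $S_k$ consist of its pairs at slot k. Define

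$$g_e(x)=\beta_e(w_e-x),\qquad \varphi^S_k(x)=\max\big(\{0\}\cup\{g_e(x):e\in S_k\}\big),$$

and consider the equations

$$W^S_k=V^S_k+\varphi^S_k(V^S_k),\qquad V^S=QW^S. \tag{1}$$

The map $x\mapsto x+\varphi_k^S(x)$ is nondecreasing and 1-Lipschitz. Hence (1) is the fixed-point equation of a monotone contraction. Its solution is unique, nonnegative and nondecreasing in S. It is computed by the linear program that minimizes $\sum_kW_k$ with the first equality in (1) relaxed to "≥".

Suppose S contains each item at most once. At each slot k keep one pair attaining $\varphi_k^S(V_k^S)$ if this value is positive, and leave the slot blank otherwise. This gives a layout $\sigma^S$ whose revenue equations are solved by $W^S$. Thus $R(\sigma^S)=W^S_1$.

**Definition IV.1.** Let $\nu_k=[(I-Q)^{-1}]_{1,k}$, the expected number of visits to slot k when all slots are blank. The *share* of a pair $e\in S_k$ is

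$$u_e(S)=\nu_k\,\beta_e\,|J_e^S|,\qquad J^S_e=\{x\ge V_k^S:\ g_e(x)>\varphi_k^{S\setminus\{e\}}(x)\}.$$

Here $J_e^S$ is a bounded interval, possibly empty, and $|J_e^S|$ is its length.

We write $S+e$ for $S\cup\{e\}$, and $S_{-i}$ for S without the pairs of item i.

**Share Learning Algorithm (SLA).** *Initialization:* Fix $\eta\in(0,1/4)$ and let $L=\max_eW_1^{\{e\}}$. If L = 0, return the empty layout. Otherwise give every pair weight 1.

*For* $t=1,\dots,T$, where $T=1+\lceil n\ln n/\eta^2\rceil$:

1) Each item independently draws a slot with probability proportional to its weights. Call the resulting set of pairs $S^t$.
2) For every pair $e=(i,k)$, compute $p^t_e=u_e(S^t_{-i}+e)$.
3) Multiply the weight of e by $1+\eta p_e^t/L$.

*Output:* The best of the layouts $\sigma^{S^t}$.

**Proposition 3.** Let $\delta\in(0,1/2)$ and $\xi\in(0,1)$. With $\eta=\delta/2$, the best of $\lceil\eta^{-1}\ln(1/\xi)\rceil$ runs of SLA has revenue at least $(1/2-\delta)R^*$ with probability at least $1-\xi$. The expected running time is polynomial in the input size, $1/\delta$ and $\log(1/\xi)$. ♢

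*Proof:* Appendix (VI-C). ■

**Several Pages:** The assignment of classes to pages can be optimized as well, at an arbitrarily small further loss.

**Theorem 4. [Partial menus]** For each fixed δ > 0 there is a randomized polynomial-time algorithm with the following guarantee. For arbitrary matrices $M^{c,p}$, arbitrary $\gamma_1,\dots,\gamma_C\in(0,1]$ and $\gamma_0\in[0,1]$, it returns with probability at least 2/3 a partial menu Π with

$$f(\Pi)\ \ge\ (1/2-\delta)\,f^*_{\rm part}.\qquad ♢$$

*Proof:* Appendix (VI-D). ■

**Remark:** If $\gamma_p$ and $M^{c,p}$ do not depend on p, blank pages are unnecessary. Moving the nonblank pages forward and appending the unused classes does not reduce the revenue.

**Theorem 5. [Tightness]** Fix a rational $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. For single-page instances of deviation at most ε, with γ > 0 part of the input, it is NP-hard to distinguish

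$$f^*_{\rm full}\ge2-\delta\qquad\text{from}\qquad f^*_{\rm part}\le1+\delta .\qquad ♢$$

*Proof:* Appendix (VI-E). ■

So any constant above 1/2 is NP-hard to attain, even if the algorithm may withhold items while the benchmark may not. In theorems 2 and 5, the price and attraction probability of an item do not depend on its slot.

## V. Conclusion

We have extended the guarantees of [1] from small perturbations of LoA browsing to all browsing matrices. For full menus with a common quitting probability, an index rule loses at most a factor $1+2\lambda$, and under SSEH the exponent is NP-hard to improve. For partial menus, the randomized approximation threshold is exactly 1/2 unless NP = RP.

Our hard instances have exponentially small γ. We do not determine the best ratios for fixed γ, and we do not address the learning of unknown parameters.

## VI. Appendix

Auxiliary notation is local to each subsection.

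### A. Proof of theorem 1

Write each non-final row of a browsing matrix as $(1-\epsilon)\mathbf e_{k+1}+\epsilon\mu_k$, where $\mu_k$ is a probability vector. After declining at a non-final slot, the customer does one of three things. He quits with probability γ, *steps* forward with probability $1-\tilde\gamma$, or *jumps* according to $\mu_k$ with probability $\epsilon\bar\gamma$.

Let Z count these decisions. He quits at most once, so $\gamma\,\mathbb EZ\le1$. The expected number of jumps is therefore $\epsilon\bar\gamma\,\mathbb EZ\le\lambda$.

Cut the session into *runs* at the jumps. Given its starting slot and the past, a run is an LoA session with quitting probability $\tilde\gamma$. Let F be the optimal full-menu revenue of this LoA system. Under $\tilde\Pi$ the first run alone earns F, so $f(\tilde\Pi)\ge F$.

Now fix any full menu Π. Its first run earns at most F in expectation. The expected revenue of a later run has two parts.

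- The part earned on its starting page is at most F. Indeed, the remaining items of that page could be placed, in the same order, at the top of page 1 of a full menu.
- The part earned on later pages is at most F, because those pages could be moved to the front.

Hence $f(\Pi)\le(1+2\lambda)F$. With one page the second part is absent. ♢

### B. Proof of theorem 2

A slot is *plain* if $m_{k,k+1}=1$. A *corridor with law μ* consists of ℓ consecutive slots with rows $(1-\epsilon)\mathbf e_{k+1}+\epsilon\mu$, where μ is supported outside the corridor. The probability of running off its end without jumping is at most $(1-\epsilon)^\ell$.

A *network* has N nodes arranged in D layers, an initial distribution on the first layer, substochastic transitions from each layer to the next, and an integer budget $1\le B\le N$. Its *value* P is the maximum, over sets O of B nodes, of the probability that the walk traverses all layers inside O.

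**Lemma 6.** Fix ε. Let t be a sufficiently large integer and put $\Lambda=2^t$. From a network with $N\le t^2$ nodes one can build, in time polynomial in its encoding length and t, a single-page instance with deviation at most ε, $n=O(N^3t)$ and $\lambda=\Lambda$, such that

$$P/8\ \le\ f^*_{\rm full}\ \le\ \max\{1/\Lambda,\ 2P\}.$$

*Proof:* Put

$$\gamma=\frac{\epsilon}{\Lambda+\epsilon},\quad \ell=t\lceil1/\epsilon\rceil,\quad H=(B+2)\ell+2,\quad G=B(H+\ell)+2\ell+1 .$$

Then $\lambda=\Lambda$, $(1-\epsilon)^\ell\le1/\Lambda$ and $(B+1)H>G$.

The page consists of the following blocks. A jump to a block lands on its first slot.

- The *start*, placed first, is a corridor whose law is the initial distribution.
- Each node has a block of H plain slots followed by a corridor with that node's transition law. Corridors of the last layer lead to the trap.
- The *trap* is one plain slot followed by a corridor leading back to that slot.

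After each block place a *buffer* of G+1 plain slots. Missing transition mass is sent to the first slot of a buffer.

One item is *paying*, with $(\beta,w)=(1/\Lambda,1)$. Another G−1 items have β = 0. All remaining items are *blockers*, with $(\beta,w)=(1,0)$. The size is $n=O(NG)=O(N^3t)$.

*Upper bound.* In a full menu every buffer contains a blocker, so no buffer is crossed. Hence a slot outside the trap is visited at most once, and the paying item earns at most $1/\Lambda$ there.

Since $(B+1)H>G$, at most B nodes have no blocker in their H plain slots. The trap is therefore reached with probability at most P. Once it is reached, each of its slots receives at most $1+\Lambda$ visits in expectation, by the jump count of VI-A. The paying item earns at most $P(1+\Lambda)/\Lambda\le2P$ there.

*Lower bound.* Put the G non-blockers in the start, the trap and the blocks of an optimal set O, with the paying item first in the trap. Draw the network walk in advance. If it succeeds, the customer follows it to the trap unless he quits or runs off a corridor. This failure has probability at most

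$$(D+1)(H+\ell+1)/\Lambda=O(t^52^{-t})\le1/2 .$$

On each visit to the paying item he buys with probability $1/\Lambda$. If he does not, he is lost before the next visit with probability at most $\gamma(1+1/\epsilon)+1/\Lambda\le3/\Lambda$. So he eventually buys with probability at least 1/4. ■

**Part (i).** Given a bipartite graph with m vertices on each side and an integer $1\le k\le m$, it is NP-hard to decide whether the graph contains $K_{k,k}$ [17, problem GT24]. We may assume that m is large.

Form $r=m^{19}$ consecutive stages, each a copy of the two sides. In each stage the walk enters a uniform left vertex and moves to each of its neighbours with probability 1/m. Take $B=2kr$ and $P_0=(k/m)^{2r}$. If $K_{k,k}$ is present, then $P\ge P_0$.

Suppose it is absent. Let O have $s_j$ vertices in stage j, spanning $e_j$ edges. Its success probability is $\prod_j(e_j/m^2)$. We claim that

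$$\frac{e_j}{k^2}\le\exp\Big(\frac{s_j-2k}{k}-\frac1{8k^2}\Big). \tag{2}$$

If $s_j=2k$, then $e_j\le k^2-1$ and (2) follows. The case $s_j=0$ is trivial. Otherwise put $z=s_j/(2k)$, so that $e_j/k^2\le z^2$ and $|z-1|\ge d:=1/(2k)$. The function $\ln z-z+1$ increases up to z = 1 and decreases afterwards. At $1\pm d$ it is at most $-d^2/4$. This gives (2).

Multiplying (2) over the stages yields $P\le P_0e^{-r/(8m^2)}$.

Apply lemma 6 with $N=2mr$ and $t=3mr$. Then $1/\Lambda\le P_0e^{-r/(8m^2)}$, so the optimal revenues in the two cases are separated by a factor of at least $e^{m^{17}/8}/16$. Since $n=O(m^{80})$, this exceeds $2^{n^{1/5}}$ for large m.

**Part (ii).** Choose an integer $\kappa>2/\delta$ and $\eta\in(0,1/2]$ with $12\sqrt{2\eta}\le2^{-4\kappa}$. Take an SSEH instance with m large. Let A be its random-walk matrix and $k=\lfloor\mu m\rfloor\ge2$. For a vertex set S, let $A_S$ be the principal submatrix of A on S.

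The network has $r=2m$ layers, each a copy of the vertex set. The start is uniform, the transitions are given by A, and $B=rk$.

In the first case of SSEH, use the non-expanding set S in every layer. Since r is even, Jensen's inequality on the spectrum of $A_S$ gives

$$P\ge\tfrac1m\mathbf 1^{\top}A_S^{r-1}\mathbf 1\ge\tfrac1m\mathbf 1^{\top}A_S^{r}\mathbf 1\ge\tfrac{|S|}{m}(1-\eta)^r\ge4^{-r}.$$

In the second case we use the standard Cheeger argument. Let $1\le|S|\le k$, let $\theta=\|A_S\|$, and let x be a nonnegative unit eigenvector of $A_S$ for θ, extended by zero. Integrating over the level sets of $x^2$ and then applying Cauchy–Schwarz,

$$1-\eta\le\tfrac12\sum_{u,v}A_{uv}|x_u^2-x_v^2|\le\sqrt{(1-\theta)(1+\theta)} .$$

Thus $\|A_S\|\le\sqrt{2\eta}$.

A set of at most 4k vertices splits into at most 12 parts of size at most $\lfloor k/2\rfloor$. Each resulting block of its submatrix has norm at most $\sqrt{2\eta}$. The whole submatrix therefore has norm at most $12\sqrt{2\eta}$.

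Let $E_j$ be the coordinate projection onto the part of O in layer j. The success probability is

$$\tfrac1m\mathbf 1^{\top}E_1AE_2A\cdots AE_r\mathbf 1\le\prod_{j=1}^{r/2}\|E_{2j-1}AE_{2j}\| .$$

Each factor is at most 1. At least r/4 of these pairs of layers contain at most 4k nodes of O. Hence $P\le2^{-\kappa r}$.

Apply lemma 6 with $t=\kappa r$. The optimum is at least $\Lambda^{-2/\kappa}/8$ in the first case and at most $2/\Lambda$ in the second. As $\delta>2/\kappa$, the stated guarantee separates the cases for large m. ♢

### C. Proof of proposition 3

**Lemma 7.** For every set S of pairs:

(a) $\sum_{e\in S}u_e(S)\le W_1^S$.

(b) If $e\in S\subseteq S'$, then $u_e(S)\ge u_e(S')$.

(c) For every layout σ, $\ R(\sigma)\le W_1^S+\sum_{e\in\sigma}u_e(S+e)$.

*Proof:* (a) The intervals $J_e^S$, $e\in S_k$, are disjoint, and $\varphi_k^S$ has slope $-\beta_e$ on $J_e^S$. Moreover, $\varphi_k^S$ is nonincreasing and eventually zero. So

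$$\sum_{e\in S_k}\beta_e|J^S_e|\le\varphi_k^S(V_k^S).$$

By (1), $W_1^S=\sum_k\nu_k\varphi_k^S(V_k^S)$, which proves (a).

(b) Enlarging S can only increase $V_k^S$ and $\varphi_k^{S\setminus\{e\}}$, so it can only shrink $J_e^S$.

(c) Define $a_k=g_e(V_k^S)-\varphi_k^S(V_k^S)$ if σ has the pair e at slot k. For a blank slot use the same formula with $\beta_e=0$, so that $a_k\le0$.

The vector R of revenues of σ from the various starting slots satisfies $R_k=\beta_ew_e+\bar\beta_e(QR)_k$. Subtracting (1) gives

$$(R-W^S)_k=a_k+\bar\beta_e\,\big(Q(R-W^S)\big)_k .$$

Consequently

$$R(\sigma)-W_1^S=\sum_ky_ka_k,$$

where $y_k$ is the expected number of visits to k under σ. It suffices to prove $y_ka_k\le u_e(S+e)$ whenever $a_k>0$.

Fix such a slot and write $a=a_k$ and $\beta=\beta_e$. Then $e\notin S$ and β > 0. With all slots blank, let h be the probability of reaching k, and let ρ < 1 be the probability of returning from k to k. Then $\nu_k=h/(1-\rho)$. Purchases only shorten a trajectory, so

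$$y_k\le\frac{h}{1-\rho\bar\beta}=\nu_k\,\frac{1-\rho}{1-\rho\bar\beta}. \tag{3}$$

Let $\Delta=W^{S+e}-W^S\ge0$ and $D=(Q\Delta)_k=V_k^{S+e}-V_k^S$. At slots $l\ne k$, the Lipschitz property gives $\Delta_l\le(Q\Delta)_l$. Iterating this until the chain returns to k gives $D\le\rho\Delta_k$.

At slot k, the best option from S, or a blank, is now worth at most $W_k^S+D$. The pair e is worth exactly $W_k^S+a+\bar\beta D$. Hence

$$\Delta_k\le\max\{D,\ a+\bar\beta D\}.$$

If $\Delta_k\le D$, then $D\le\rho D$ and so D = 0. In either case $D\le\rho(a+\bar\beta D)$, that is,

$$D\le\frac{\rho a}{1-\rho\bar\beta}. \tag{4}$$

Since $\varphi_k^S$ is nonincreasing, $g_e(V_k^S+s)-\varphi_k^S(V_k^S+s)\ge a-\beta s$ for $s\ge0$. Therefore $J_e^{S+e}$ contains $[V_k^S+D,\ V_k^S+a/\beta)$. By (4) and then (3),

$$u_e(S+e)\ge\nu_k(a-\beta D)\ge\nu_k\,a\,\frac{1-\rho}{1-\rho\bar\beta}\ge y_ka .\qquad ■$$

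By (a) and (b), every share lies in [0, L]. Also $L\le R^*$. If L = 0, then (c) with $S=\emptyset$ gives $R^*=0$. Assume now that L > 0.

Let $x^t_{i,k}$ be the probability that item i draws slot k in round t. The multiplicative weights bound [18, Theorem 2.5] holds for every sequence of payoffs in [0, L]. It states that, for all i and k,

$$\sum_t\sum_lx^t_{i,l}\,p^t_{(i,l)}\ \ge\ (1-\eta)\sum_tp^t_{(i,k)}-\frac{L\ln n}{\eta}. \tag{5}$$

Given the past, the draw of item i is independent of $S^t_{-i}$. So (a) gives

$$\mathbb E\sum_{i,l}x^t_{i,l}\,p^t_{(i,l)}=\mathbb E\sum_{e\in S^t}u_e(S^t)\le\mathbb E\,W_1^{S^t}.$$

For an optimal layout $\sigma^*$, (b) and (c) give

$$\sum_{e\in\sigma^*}p_e^t\ge\sum_{e\in\sigma^*}u_e(S^t+e)\ge R^*-W_1^{S^t}.$$

Sum (5) over $(i,k)\in\sigma^*$, and note that the other items have nonnegative payoffs. With $\overline W=\frac1T\sum_t\mathbb EW_1^{S^t}$, we obtain

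$$\overline W\ge(1-\eta)(R^*-\overline W)-\eta R^* .$$

Hence $\overline W\ge(1/2-\eta)R^*$.

The output revenue lies in $[0,R^*]$ and has mean at least $\overline W$. It is therefore at least $(1/2-2\eta)R^*$ with probability at least η. Repetition gives the stated confidence.

Each round solves $O(n^2)$ linear programs, and each weight is a product of at most T rationals of polynomial length. This gives the running time. ♢

### D. Proof of theorem 4

We work with a small rational δ and obtain the ratio $(1/2-2\delta)(1-\delta)^4$. Rescaling δ then proves the theorem.

An *option* is a layout σ of a class c on a page p. Let $a(\sigma)$ be its one-page revenue multiplied by $\bar\gamma_0^{\,p-1}$. Let $b(\sigma)$ be the probability of passing the last slot without a purchase. A blank page has $(a,b)=(0,1)$. A partial menu selects at most one option per class and per page, and its revenue is

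$$\sum_pa_p\prod_{p'<p}b_{p'}. \tag{6}$$

Let L be the best revenue of a menu displaying one item, found by enumeration. The revenue from an item does not fall when everything else is withheld. So $L\le f^*_{\rm part}\le\bar IL$, and we may assume L > 0.

**Step 1: a short list of options.** Fix c and p. Let $z_k$ be the probability of reaching the last slot from slot k when all slots are blank, and let $b^0=z_1$. Decomposing according to the first purchase gives

$$b(\sigma)=b^0-\sum_{(i,k)\in\sigma}y_k\beta_iz_k ,$$

where $y_k$ is the expected number of visits to k. Thus $a(\sigma)-(b^0-b(\sigma))v$ is the one-page revenue of σ under the prices $\bar\gamma_0^{\,p-1}w_i-z_kv$.

Put $\alpha=1/2-\delta$ and $s=\delta L/C$. Apply proposition 3 to these prices for every c, every p, and every multiple v of s in $[0,\bar IL]$. There are polynomially many calls, so we can make all of them succeed with probability at least 0.9. Condition on this event, and list the options returned.

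Take an optimal partial menu, with page parameters $(a_p^*,b_p^*)$. Define $F_{C+1}=0$ and $F_p=a_p^*+b_p^*F_{p+1}$. Blanking the pages before p shows that $F_p\le f^*_{\rm part}$.

Keep its assignment of classes to pages. On each nonblank page p use the listed option $(a_p,b_p)$ for $v=s\lfloor\alpha F_{p+1}/s\rfloor$. Since $\alpha F_{p+1}-s\le v\le F_{p+1}$ and $b_p^*\le b^0\le1$,

$$\begin{aligned}a_p+b_pv&\ge b^0v+\alpha\big(a_p^*-(b^0-b_p^*)v\big)\\&\ge b^0(\alpha F_{p+1}-s)+\alpha\big(a_p^*-(b^0-b_p^*)F_{p+1}\big)\ \ge\ \alpha F_p-s .\end{aligned}$$

Define $U_{C+1}=0$ and $U_p=a_p+b_pU_{p+1}$. We claim that $U_p\ge\alpha F_p-(C+1-p)s$. The claim at p+1 gives $U_{p+1}\ge v-(C-p)s$, and the display then gives the claim at p. Blank pages preserve the claim trivially.

Hence some selection of listed options earns at least $\alpha f^*_{\rm part}-Cs\ge(1/2-2\delta)f^*_{\rm part}$.

**Step 2: selecting from the list.** We use the following result of [13]. For fixed J and δ, a randomized polynomial-time algorithm finds a $(1-\delta)$-approximate maximum-weight common independent set of two matroids, subject to J linear budget constraints with nonnegative coefficients. Our selections are the common independent sets of two partition matroids.

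Put $\theta=1-\delta/C$. For an option o, let $d_o$ be the least integer $d\ge0$ with $\theta^d\le b_o$, or ∞ if $b_o=0$. Replacing $b_o$ by $\theta^{d_o}$ does not increase (6), and retains at least a fraction $\theta^C\ge1-\delta$ of it.

Fix an optimal selection for the rounded values, with value $\tilde F$. Let $D_p$ be the sum of its $d_o$ over the pages before p. Set $J=\lceil\delta^{-1}\ln(1/\delta)\rceil$ and $p_0=0$. For $1\le j\le J$, let $p_j$ be the last page with $D_p<jC$.

The options after page $p_J$ form a selection on their own. They therefore contribute at most $\theta^{JC}\tilde F\le\delta\tilde F$ to the optimum.

Try all of the at most $C^J$ nondecreasing sequences $(p_1,\dots,p_J)$. For each one, solve the following budgeted problem.

- Discard the options on pages after $p_J$.
- Give an option on a page in $(p_{j-1},p_j]$ the weight $\theta^{jC}a_o$.
- For each j, require that the $d_o$ selected on pages before $p_j$ sum to at most jC. Here $d_o$ may be capped at JC+1.

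Every feasible selection earns at least its weight. For the correct sequence, the truncated optimum is feasible. Since $D_p\ge(j-1)C$ for $p>p_{j-1}$, its weight is at least $\theta^C(1-\delta)\tilde F$.

Run the algorithm of [13] on each problem, repeating it to obtain success probability at least 0.9, and return the best menu found. Step 2 retains a fraction $(1-\delta)^4$ of the best selection from the list. ♢

### E. Proof of theorem 5

A Label Cover instance is a bipartite graph with sides $X=\{1,\dots,N\}$ and Y, with a map $\pi_e:A\to B$ for each edge. Labels $a(x)\in A$ and $b(y)\in B$ satisfy the edge $e=(x,y)$ if $\pi_e(a(x))=b(y)$. For every s > 0 there are constant alphabets A, B for which the following cases are NP-hard to distinguish [19], [20]:

- some labeling satisfies all edges;
- no labeling satisfies more than a fraction s of the edges.

Fix an integer $q\ge4/\delta$ and take $s=q^{-3}$.

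**Construction.** Put $K=\lceil q(3+1/\epsilon+Nq^2|A|)\rceil$. For $x=0,\dots,N$ put

$$\beta_x=K^{-2x-1},\qquad\tau_x=q/\beta_x .$$

We first define a chain. Its states are a start, an exit, *gates* $(y,h,j)$ and *traps* $(x,a)$. Here $y\in Y$, $h:B\to[q]$, $j\in[q]$, $x\in X$ and $a\in A$. Gates have level 0, and trap $(x,a)$ has level x.

From the start, the chain moves to a gate with y the endpoint of a uniform edge, and with h and j uniform and independent. A state of level x repeats itself with probability $1-1/\tau_x$. Otherwise it moves on, as follows.

- From gate $(y,h,j)$, draw a uniform edge $e=(x,y)$ at y and a uniform $a\in A$. If $h(\pi_e(a))=j$, enter trap $(x,a)$ with probability $K^{-x}$. In all other cases go to the exit.
- From a trap, go to the exit.

The exit is the last slot of the page. Every other state is a block consisting of one plain slot, its *head*, followed by a corridor (see VI-B) with that state's transition law. Jumps land on heads or on the exit. The start block comes first.

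There are three kinds of items:

- $(q-1)|Y|q^{|B|}$ *basic* items, with attraction probability $\beta_0$ and price 1;
- one *premium* item for each $x\in X$, with attraction probability $\beta_x$ and price $w_x=q|A|K^x$;
- enough items with β = 0 to fill the page.

In the *ideal process*, γ = 0 and the last slot of each corridor always jumps. Its sequence of blocks is exactly the chain above. The expected number of passes through blocks is at most $3\tau_N$.

Couple the ideal and real processes until the real customer quits or runs off a corridor. For every menu, their revenues differ by at most

$$3\tau_Nw_N\big((1-\epsilon)^\ell+\gamma(\ell+1)\big).$$

Choose $\ell=O(N\log K)$, and then γ > 0 of polynomial bit length, so that this is at most 1/q. The instance has polynomial size. From now on we analyse the ideal process.

**Satisfiable case.** Take a labeling that satisfies all edges. Put premium item x at the head of trap $(x,a(x))$. Put a basic item at the head of every gate with $j\ne h(b(y))$. Complete this to a full menu with the items having β = 0.

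When a block of level x with a basic or premium item is entered, that item is bought with probability

$$\frac{\beta_x}{\beta_x+\bar\beta_x/\tau_x}\ge\frac q{q+1}.$$

With probability $1-1/q$ the customer enters a gate with a basic item. Otherwise $j=h(b(y))$. In that case, given the edge drawn, he reaches trap $(x,a(x))$ with probability $K^{-x}/|A|=q/w_x$. The ideal revenue is thus at least

$$\frac q{q+1}\Big(1-\frac1q+\frac1q\cdot q\Big)\ge2-\frac3q .$$

Hence $f^*_{\rm full}\ge2-4/q$.

**Unsatisfiable case.** Fix any partial menu. Call a basic item *well placed* if it lies in a gate. Call premium item x well placed if it lies in a trap of level x.

We first bound the revenue of the other items. The start and exit receive at most $2+1/\epsilon$ slot visits in expectation, and a trap is entered with probability at most 1/K. So the misplaced basic items together earn at most $(3+1/\epsilon)/K$.

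In the start, the exit or a gate, premium item x earns at most $w_x\beta_x\tau_0\le q^2|A|/K$. In a trap of level $x'\ne x$ it earns at most

$$w_xK^{-x'}\min\{1,\beta_x\tau_{x'}\}=q|A|K^{x-x'}\min\{1,qK^{2(x'-x)}\}\le q^2|A|/K .$$

By the choice of K, all misplaced items together earn at most 1/q.

Let $a(x)$ be the label of the trap holding premium item x if that item is well placed, and let it be arbitrary otherwise. Let $P_y$ be the law of $\pi_e(a(x))$ for a uniform edge $e=(x,y)$ at y. Let $P_{y,h}$ be its image under h.

A customer who moves on from gate $(y,h,j)$ yields at most $qP_{y,h}(j)$ in expectation from well-placed premium items. His destination is independent of what happened inside the gate. A customer who buys a basic item in the gate yields 1 and does not move on. So, given the gate, the well-placed items earn at most $\max\{1,qP_{y,h}(j)\}$.

Averaging over the gates and applying Cauchy–Schwarz, their revenue is at most

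$$1+\mathbb E_{y,h}\sum_j\Big(P_{y,h}(j)-\frac1q\Big)^+\le1+\Big(q\;\mathbb E_{y,h}\sum_j\Big(P_{y,h}(j)-\frac1q\Big)^2\Big)^{1/2}. \tag{7}$$

Two distinct labels collide under h with probability 1/q. Therefore

$$\mathbb E_h\sum_j\Big(P_{y,h}(j)-\frac1q\Big)^2=\Big(1-\frac1q\Big)\sum_bP_y(b)^2\le\max_bP_y(b).$$

Giving each y a most likely label under $P_y$ satisfies a fraction $\mathbb E_y\max_bP_y(b)$ of the edges. This fraction is at most s. So (7) is at most $1+\sqrt{qs}=1+1/q$.

Adding the misplaced items and the coupling error gives $f^*_{\rm part}\le1+3/q$. Since $q\ge4/\delta$, the theorem follows. ♢
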